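# A Short Proof of Linear Speedup for FedLALR

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedLALR is a federated version of AMSGrad in which every client adapts its own learning rate between synchronizations. Sun et al. proved that it attains linear speedup on non-convex problems with heterogeneous data, by an argument that uses 27 lemmas. We give a proof that consists of one deterministic lemma and one descent inequality. The lemma says that the averaged model stays, for all time, within a constant multiple of the base learning rate from a sequence that has no momentum and no client-specific learning rates. The resulting bound has three terms and implies the original theorem with its printed constants. It also allows a larger base learning rate and reduces the dependence on the local interval from $K^4$ to $K^2$. The argument extends to adaptive intervals, restarted momentum and aggregation by maximum.

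## I. Introduction

In federated learning, $N$ clients train a common model on private data. To save communication, they take $K$ local steps between consecutive synchronizations [2]. Adaptive methods are delicate in this setting. If each client runs AMSGrad [3] and only the models are averaged, the iterates can fail to approach a stationary point, however small the learning rate is [4].

FedLALR, proposed by Sun et al. [1], keeps the client-specific learning rates but also averages the optimizer states. The main theorem of [1] gives the rate $O(1/\sqrt{NKT})$ after $T$ rounds. Its proof applies smoothness along an extrapolation of the averaged model. The increments of that sequence contain learning rates that differ across clients and depend on the current samples. Four sums then have to be estimated: the variation of the second moments over time and their spread over clients, each in the $\ell_1$ norm and in the squared $\ell_2$ norm.

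We use a different auxiliary sequence. It moves along the averaged stochastic gradient, scaled by the learning rate that the server last broadcast. This rate is common to all clients and is known before the samples are drawn, so the descent step is that of preconditioned SGD.

It remains to bound the distance from this sequence to the true averaged model. By Jensen's inequality, the mean client rate in a round lies between two consecutive server rates. The accumulated discrepancy therefore telescopes, and none of the four sums appears.

The contributions are the following.

- We give a short, self-contained proof of the main theorem of [1], including its constants.
- The bound we prove is sharper. Two groups of error terms disappear, the variance term loses its factor $d$, and the drift term is of order $K^2$ instead of $K^4$.
- The same argument covers the three variants of the algorithm analyzed in [1].

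The algorithm is unchanged, so we refer to [1] for experiments.

## II. Related work

**Adaptive SGD methods.** AMSGrad is due to Reddi et al. [3]. Its non-convex analyses [5], [6] telescope the decrements of its monotone learning rate. They treat momentum through the extrapolation $x_r+\frac{\beta_1}{1-\beta_1}(x_r-x_{r-1})$, used earlier for momentum SGD [7]. Replacing the current learning rate by one that does not depend on the current sample is also standard; see Zaheer et al. [8]. Alacaoglu et al. [9] write the gradient in terms of two consecutive momenta and sum by parts. We use the telescoping, the delayed rate and the summation by parts, but not the extrapolation.

**Federated optimization.** Comparing an algorithm with a nearby virtual sequence is the perturbed iterate method of Mania et al. [10], applied to local SGD and error feedback in [11], [12]. Our descent step and client drift estimate follow this line, in particular Yu et al. [13].

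Chen et al. [4] prove linear speedup for a local AMSGrad whose clients share one learning rate, and [14] allows node-dependent rates in a decentralized method. Both proofs use the extrapolation above. FedLADA [15] averages second moments as FedLALR does, but restarts the momentum and adds a correction term. Later work studies Local Adam [16] and AdaGrad-type rates shared by all clients [17]. These results concern other algorithms, and we know of no earlier simplification of the theorem of [1].

The observation that disagreement between clients can be charged to the growth of their mean second moment is already in [1]. Inequality (8) below is a form of it for the learning rates themselves. What we add is the choice of virtual sequence and the time-uniform bound of Lemma 1, which removes all learning rate errors from the descent step.

## III. Methodology

### A. Preliminary

The problem is
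$$
\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x),
$$
where the $f_i$ may be non-convex and different from each other, and $f^*:=\inf f>-\infty$.

**Notations.** The indices $t,k,i$ denote the round, the local step and the client. A bar denotes the mean over clients, as in $\bar x_{t,k}=\frac1N\sum_i x_{t,k,i}$. We write $\|\cdot\|$ for the Euclidean norm and $\odot$ for the coordinatewise product. Powers, maxima, absolute values and inequalities of vectors are also coordinatewise.

### B. FedLALR Algorithm

The parameters are $\alpha,\epsilon>0$, $\beta_1\in[0,1)$, $\beta_2\in[0,1]$, and deterministic positive integers $K_t$.

> **Algorithm 1 (FedLALR [1]).** Start from $x_0$, $m_{-1}=0$ and $\hat v_{-1}=\epsilon^2\mathbf 1$. For $t=0,\dots,T-1$:
>
> 1. Each client $i$ sets $x_{t,1,i}=x_t$, $m_{t,0,i}=m_{t-1}$ and $v_{t,0,i}=\hat v_{t,0,i}=\hat v_{t-1}$.
> 2. For $k=1,\dots,K_t$, it draws a stochastic gradient $g_{t,k,i}$ of $f_i$ at $x_{t,k,i}$ and computes
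> $$
> \begin{aligned}
> m_{t,k,i}&=\beta_1m_{t,k-1,i}+(1-\beta_1)g_{t,k,i},\\
> v_{t,k,i}&=\beta_2v_{t,k-1,i}+(1-\beta_2)g_{t,k,i}^2,\\
> \hat v_{t,k,i}&=\max(\hat v_{t,k-1,i},v_{t,k,i}),\qquad \eta_{t,k,i}=\hat v_{t,k,i}^{-1/2},\\
> x_{t,k+1,i}&=x_{t,k,i}-\alpha\,\eta_{t,k,i}\odot m_{t,k,i}.
> \end{aligned}
> $$
> 3. The server sets $x_{t+1}$, $m_t$ and $\hat v_t$ to the client means of $x_{t,K_t+1,i}$, $m_{t,K_t,i}$ and $\hat v_{t,K_t,i}$.

## IV. Convergence Analysis

### A. Assumptions

We use the assumptions of [1], and spell out the conditioning and independence that its proof uses.

**Assumption 1 (Smoothness).** Every $f_i$ has an $L$-Lipschitz gradient.

**Assumption 2 (Bounded variances).** Conditionally on all samples drawn before step $(t,k)$, the vectors $g_{t,k,1},\dots,g_{t,k,N}$ are independent and satisfy
$$
\mathbb E\, g_{t,k,i}=\nabla f_i(x_{t,k,i}),\qquad \mathbb E\|g_{t,k,i}-\nabla f_i(x_{t,k,i})\|^2\le\sigma^2 .
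$$

**Assumption 3 (Bounded stochastic gradients).** For all $t,k,i$, we have $\|g_{t,k,i}\|_\infty\le G$.

The constant $G$ is called $G_\infty$ in [1]. Throughout, we take $\epsilon\le G$ (see Remark 1) and put
$$
b=\frac{\beta_1}{1-\beta_1}.
$$

### B. Full clients participation

**Theorem 1 (Full clients participation).** *Let Assumptions 1–3 hold, let $K_t=K$, and let $\alpha\le\frac{\epsilon}{4L}$. Put $\Lambda=\frac23(K+b)^2+\frac12(K-1)^2$. Then*
$$
\frac1{KT}\sum_{t=0}^{T-1}\sum_{k=1}^K\mathbb E\|\nabla f(\bar x_{t,k})\|^2
\le 2G\left(\frac{f(x_0)-f^*}{\alpha KT}+\frac{L\sigma^2}{2\epsilon^2}\frac{\alpha}{N}+\frac{L^2G^2d\,\Lambda}{\epsilon^3}\alpha^2\right).
\tag{1}
$$
*In particular, for $\epsilon\le1$ the left side is at most*
$$
\frac{2G(f(x_0)-f^*)}{\alpha KT}+\Phi,
\tag{2}
$$
*where*
$$
\begin{aligned}
\Phi=2G\bigg(&\Big(\frac{2L^2\beta_1^2G^2d}{(1-\beta_1)^2\epsilon^4}+\frac{K^2L^2G^2}{\epsilon^4}\big(1+4K^2(1-\beta_1)^2d\big)\Big)\alpha^2\\
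&+\Big(\frac{(2-\beta_1)G^2Kd(G^2-\epsilon^2)}{(1-\beta_1)\epsilon^3}+\frac{3d(G^2-\epsilon^2)G^2}{2\epsilon^3(1-\beta_1)}\Big)\frac1T\\
&+\Big(\frac{5LG^2d(G^2-\epsilon^2)^2}{8\epsilon^6(1-\beta_1)^2}\big(2\beta_1^2+(1-\beta_1)^2\big)+\frac{5LKG^2d^2(G^2-\epsilon^2)^2}{2\epsilon^6}\Big)\frac{\alpha N}T\\
&+\frac{5Ld\sigma^2}{4\epsilon^2}\frac\alpha N\bigg).
\end{aligned}
$$

Bound (2) is Theorem 1 of [1], where it is stated for the smaller range $\alpha\le\frac{3\epsilon}{20L}$ and the initial point is written $Z_1$. We prove it with the second and third lines of $\Phi$ deleted. This also gives the stronger form in the appendix of [1], which has $KT$ in place of $T$ in those lines.

**Remark 1 (The size of $\epsilon$).** In [1], $\epsilon$ is described only as small. The proof there uses $\epsilon\le G$ to bound $\hat v$, and $\epsilon\le1$ to replace $\epsilon^{-1}$ by $\epsilon^{-2}$. Bound (2) is false if either condition is simply dropped, as shown in Appendix 1-B. Bound (1) does not need $\epsilon\le1$.

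Below, $O(\cdot)$ hides dependence on $L,G,\sigma,\epsilon,\beta_1,d$ and $f(x_0)-f^*$, but not on $N$, $K$ or $T$.

**Corollary 1 (Linear speedup).** *For $\alpha=\min\big(\sqrt{N/(KT)},\frac{3\epsilon}{20L}\big)$, the left side of (1) is*
$$
O\left(\frac1{\sqrt{NKT}}+\frac{NK}{T}\right).
$$
*This is $O(1/\sqrt{NKT})$ once $T\ge N^3K^3$.*

**Remark 2 (Communication complexity).** With $R=KT$ steps per client, the condition reads $K\le R^{1/4}N^{-3/4}$, so $O((NR)^{3/4})$ rounds suffice when $R\ge N^3$. This matches the condition obtained for local SGD with bounded gradients in [13]. The $K^4\alpha^2$ term of $\Phi$ would require $T$ to be of order at least $N^3K^7$.

**Corollary 2 (Restart momentum).** *If every round starts from $m_{t,0,i}=0$, then (1) holds with its right side divided by $1-\beta_1$. Hence Corollary 1 holds for this variant.*

**Corollary 3 (Maximize the second order momentum).** *If the server sets $\hat v_t=\max_i\hat v_{t,K,i}$, then Theorem 1 and Corollary 1 hold unchanged.*

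### C. Adaptive interval

**Theorem 2 (Adaptive interval).** *Let Assumptions 1–3 hold, and put $R=\sum_{t<T}K_t$ and $K=\max_{t<T}K_t$. For $\alpha=\min\big(\sqrt{N/R},\frac{3\epsilon}{20L}\big)$,*
$$
\frac1R\sum_{t=0}^{T-1}\sum_{k=1}^{K_t}\mathbb E\|\nabla f(\bar x_{t,k})\|^2=O\left(\frac1{\sqrt{NR}}+\frac{NK^2}{R}\right).
\tag{3}
$$
*This is $O(1/\sqrt{NR})$ whenever $R\ge N^3K^4$. For fixed $N$ and $K_t=O(\log(t+2))$, the schedule considered in [1], that condition holds for all large $T$.*

## V. Conclusion

FedLALR stays uniformly close to a synchronous, momentum-free sequence driven by the server's learning rate. Once this is known, its linear speedup follows from the usual descent argument for SGD. Like the original proof, ours relies on bounded stochastic gradients and full participation, and its constants are polynomial in $1/\epsilon$.

## Appendix 1: Proof of Theorem 1 (Full clients participation)

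We allow any round lengths $K_t\le K$, so that the proof also serves for Theorem 2. Number the steps $(t,k)$ consecutively by $r=1,\dots,R$, and write $x_{r,i},g_{r,i},m_{r,i},\eta_{r,i}$ accordingly. Let
$$
h_t=\hat v_{t-1}^{-1/2}
$$
be the server's learning rate at the start of round $t$. Put $p_r=h_t$ for every step $r$ of that round.

The momenta are convex combinations of $0$ and stochastic gradients. The second moments are built from $\epsilon^2$ and squared stochastic gradients by convex combinations and maxima, and $\hat v$ changes only by increasing or by averaging. Hence
$$
|m_{r,i}|\le G,\qquad \frac1G\le\eta_{r,i},\,h_t\le\frac1\epsilon .
\tag{4}
$$
Synchronization preserves client means. Therefore, with $\bar m_0=0$ and $\bar x_{R+1}=x_T$, the update rules give at every step
$$
\bar x_{r+1}=\bar x_r-\frac\alpha N\sum_i\eta_{r,i}\odot m_{r,i},\qquad \bar g_r-\bar m_r=b(\bar m_r-\bar m_{r-1}).
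\tag{5}
$$

**Lemma 1.** *Define $z_1=x_0$ and $z_{r+1}=z_r-\alpha\,p_r\odot\bar g_r$. On every sample path and for every $r$,*
$$
\|\bar x_r-z_r\|_\infty\le(K+b)\frac{\alpha G}{\epsilon}.
\tag{6}
$$

*Proof.* Fix a coordinate, so that all quantities are scalars. We have $\bar x_1=z_1$, and by (5), for $n\ge1$,
$$
\frac{\bar x_{n+1}-z_{n+1}}{\alpha}
=\underbrace{b\sum_{r=1}^n p_r(\bar m_r-\bar m_{r-1})}_{A_1}
+\underbrace{\sum_{r=1}^n\frac1N\sum_i(p_r-\eta_{r,i})\,m_{r,i}}_{A_2}.
\tag{7}
$$
In round $t$, each client's rate starts from $h_t$ and never increases. Together with the convexity of $v\mapsto v^{-1/2}$, this gives
$$
h_t\ \ge\ \bar\eta_{t,k}\ \ge\ \frac1N\sum_i\hat v_{t,K_t,i}^{-1/2}\ \ge\ \Big(\frac1N\sum_i\hat v_{t,K_t,i}\Big)^{-1/2}=h_{t+1}.
\tag{8}
$$
In particular, $p_r$ is non-increasing. Summation by parts yields
$$
|A_1|=b\,\Big|p_n\bar m_n+\sum_{r<n}(p_r-p_{r+1})\bar m_r\Big|\le bG\,p_1=\frac{bG}\epsilon .
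$$
In $A_2$, every factor $p_r-\eta_{r,i}$ is nonnegative. By (4) and (8), step $(t,k)$ thus contributes at most $G(h_t-\bar\eta_{t,k})\le G(h_t-h_{t+1})$ in absolute value. A round has at most $K$ steps, so
$$
|A_2|\le KG\sum_{t=0}^{T-1}(h_t-h_{t+1})\le\frac{KG}\epsilon .\qquad\blacksquare
$$

*Proof of (1).* Fix a step $r$ in round $t$, and let $\mathbb E_r$ denote expectation given all earlier samples. Those samples determine $z_r$, $p_r$ and the vectors
$$
a=\nabla f(\bar x_r),\qquad c=\nabla f(z_r),\qquad u=\mathbb E_r\bar g_r=\frac1N\sum_i\nabla f_i(x_{r,i}).
$$

These three vectors are close. Put $\delta=\alpha G/\epsilon$. By Lemma 1,
$$
\|c-a\|^2\le L^2d\,(K+b)^2\delta^2.
\tag{9}
$$
By (4), a local step moves each coordinate by at most $\delta$. Since the mean minimizes the sum of squared distances,
$$
\|u-a\|^2\le\frac{L^2}N\sum_i\|x_{r,i}-\bar x_r\|^2\le\frac{L^2}N\sum_i\|x_{r,i}-x_t\|^2\le L^2d\,(K-1)^2\delta^2.
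\tag{10}
$$

Assumption 2 gives $\mathbb E_r\|\bar g_r-u\|^2\le\sigma^2/N$. By smoothness,
$$
\mathbb E_rf(z_{r+1})\le f(z_r)-\alpha\langle c,p_r\odot u\rangle+\frac{L\alpha^2}2\|p_r\odot u\|^2+\frac{L\alpha^2\sigma^2}{2\epsilon^2N}.
\tag{11}
$$
Let $Q(y)=\langle y,p_r\odot y\rangle$, so that $\|y\|^2/G\le Q(y)\le\|y\|^2/\epsilon$. Since $p_r\le1/\epsilon$ and $\alpha\le\epsilon/(4L)$, we have $\frac{L\alpha}2\|p_r\odot u\|^2\le\frac18Q(u)$. Expanding the squares verifies the identity
$$
-\langle c,p_r\odot u\rangle+\tfrac18Q(u)
=-\tfrac12Q(a)+\tfrac23Q(c-a)+\tfrac12Q(u-a)-\tfrac23Q\big(c-a+\tfrac34u\big).
$$
Drop its last term, apply (9) and (10), and substitute in (11):
$$
\mathbb E_rf(z_{r+1})\le f(z_r)-\frac\alpha{2G}\|\nabla f(\bar x_r)\|^2+\frac{\alpha L^2d\,\Lambda\delta^2}{\epsilon}+\frac{L\alpha^2\sigma^2}{2\epsilon^2N}.
$$
Take expectations, sum over $r$, and use $f(z_{R+1})\ge f^*$. This gives
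$$
\frac1R\sum_{r=1}^R\mathbb E\|\nabla f(\bar x_r)\|^2
\le2G\left(\frac{f(x_0)-f^*}{\alpha R}+\frac{L\sigma^2}{2\epsilon^2}\frac\alpha N+\frac{L^2G^2d\,\Lambda}{\epsilon^3}\alpha^2\right).
\tag{12}
$$
For $K_t=K$ we have $R=KT$, and (12) is (1). $\blacksquare$

### A. Comparing the constants

*Proof of (2).* Put $w=K^2(1-\beta_1)$, so that $(1+b)w=K^2$. The AM–GM inequality gives $1+b+4w\ge4K$ and $1+b+w\ge2K$. As $K\ge1$, it follows that
$$
K+b\le\tfrac43(b+w),\qquad K-1\le\tfrac12(b+w).
$$
Hence
$$
\Lambda\le\big(\tfrac{32}{27}+\tfrac18\big)(b+w)^2\le\tfrac43(b+w)^2=2b^2+4w^2-\tfrac23(b-2w)^2\le2b^2+4w^2.
$$
For $\epsilon\le1$, the $\alpha^2$ term of (1) is therefore at most the first line of $\Phi$. The variance term of (1) is at most the last line. The other two lines are nonnegative because $\epsilon\le G$. $\blacksquare$

This completes the proof of Theorem 1.

### B. The conditions on $\epsilon$

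The following examples justify Remark 1 and are not used in any proof. Both have exact gradients and $\sigma=0$.

For $\epsilon>G$, take all $f_i=0$. The left side of (1) is zero, while (2) tends to a negative number as $\alpha\to0$.

For large $\epsilon$, take $d=1$, $N=K=T=2$, $\beta_1=0$, $x_0=0$, $\alpha=\frac15$, and
$$
f_1(x)=\lambda(x-\cos x),\qquad f_2(x)=-\lambda x,\qquad L=\lambda,\qquad G=\epsilon=2\lambda .
$$
Then $\alpha\le\frac{3\epsilon}{20L}$, $f(x_0)=f^*$, and $\hat v$ always equals $\epsilon^2$. The first round ends at $x_1=\frac1{20}\sin\frac1{10}$, whatever the value of $\lambda$. The left side of (1) is thus at least $\frac{\lambda^2}{16}\sin^2x_1$, whereas (2) equals $\frac{68}{25}\lambda$. So (2) fails for large $\lambda$.

## Appendix 2: Proof of Corollary 2 and Corollary 3

### A. Proof of Corollary 2

A restart does not preserve the mean momentum, so the second identity in (5) fails at round boundaries. Instead, unrolling the momentum from $m_{t,0,i}=0$ gives
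$$
\sum_{k=1}^{\ell}\bar m_{t,k}=\sum_{k=1}^{\ell}(1-\beta_1^{\ell-k+1})\,\bar g_{t,k},\qquad 1\le\ell\le K.
$$
Define $z_r$ as in Lemma 1, but with $p_r=(1-\beta_1^{K-k+1})h_t$ at step $r=(t,k)$. In a fixed coordinate, that step changes $(\bar x-z)/\alpha$ by
$$
(p_r\bar g_r-h_t\bar m_r)+\frac1N\sum_i(h_t-\eta_{r,i})\,m_{r,i}.
$$
The second terms add up to $A_2$, and $|A_2|\le KG/\epsilon$ as before. Over the first $\ell$ steps of round $t$, the first terms add up to
$$
h_t\sum_{k=1}^{\ell}\big(\beta_1^{\ell-k+1}-\beta_1^{K-k+1}\big)\bar g_{t,k}.
$$
This vanishes for every completed round, where $\ell=K$. For the current round, its absolute value is at most $\frac G\epsilon\sum_{j\ge1}\beta_1^j=bG/\epsilon$. Thus (6) still holds.

The new $p_r$ is determined by earlier samples and satisfies $(1-\beta_1)/G\le p_r\le1/\epsilon$. The proof of (1) therefore applies with one change: the lower bound on $Q$ becomes $Q(y)\ge(1-\beta_1)\|y\|^2/G$. This divides the right side of (1) by $1-\beta_1$. $\blacksquare$

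### B. Proof of Corollary 3

Relations (4) and (5) remain true. The only other use of the aggregation rule for $\hat v$ is the bound $\bar\eta_{t,k}\ge h_{t+1}$ in (8). With the maximum, $\hat v_{t,k,i}\le\hat v_t$ for every client, so this bound is immediate. $\blacksquare$

## Appendix 3: Proof of Theorem 2 (Adaptive interval) and Corollary 1

Inequality (12) was proved for arbitrary round lengths $K_t\le K$. The stated choice of $\alpha$ satisfies
$$
\alpha\le\frac{\epsilon}{4L},\qquad \alpha\le\sqrt{\frac NR},\qquad \frac1\alpha\le\sqrt{\frac RN}+\frac{20L}{3\epsilon}.
$$
Since $\Lambda=O(K^2)$, substitution in (12) gives
$$
O\left(\frac1{\sqrt{NR}}+\frac1R+\frac{NK^2}R\right),
$$
which is (3). The inequality $NK^2/R\le1/\sqrt{NR}$ is equivalent to $R\ge N^3K^4$. If $K_t=O(\log(t+2))$, then $K^4=O(\log^4(T+1))$ while $R\ge T$, so the condition holds for all large $T$. Taking $K_t=K$ and $R=KT$ gives Corollary 1. $\blacksquare$
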